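# Separating First Hitting Diffusion from Any-Order Autoregression and Fixed-Time Diffusion, Assuming One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

First hitting diffusion models (FHDM), introduced by Ye, Wu and Liu, generate discrete data by running a continuous process until it is absorbed. With unlimited networks, FHDM, fixed-time diffusion and autoregression all attain the entropy of the data. Assuming one-way functions, we show that they differ when networks have polynomial size.

First, we construct distributions on $d$ bits that a Boolean FHDM fits to within $1/d$ nats, while every autoregressive or masked diffusion model pays at least $2\ln2-\varepsilon\approx1.38$ times the entropy. The decoding order may be learned, random, or adapted to the revealed values. Gaussian and uniform diffusion have the same advantage.

Second, we construct distributions on which FHDM needs $\varepsilon$ bits per coordinate, while Gaussian and uniform diffusion with a schedule shared by all coordinates need $1-\varepsilon$.

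Third, for every symmetric coordinatewise noising process and every noisy symmetric channel off its path, some distribution is easy to denoise along the whole path and hard to denoise at that channel. All the distributions are cryptographic constructions, and the results concern the best achievable network, not its training.

## 1 Introduction

A generative model for discrete data must decide how a sample is uncovered. Autoregressive and masked diffusion models reveal some coordinates exactly and say nothing about the others. Fixed-time Gaussian and uniform diffusions reveal a little about every coordinate and become certain only at the end. The Boolean first hitting model of Ye, Wu and Liu [1] does both: all coordinates move continuously, and each becomes certain at its own random time.

Those authors report a better likelihood bound than multinomial diffusion [2]. Can a change of process really change what a model can fit? The three families have the same optimal loss, namely the entropy, so any answer has to involve computation. Existing separations between diffusion families count network calls [3]. Such gaps are at most polynomial, since $d$ calls to exact conditionals always suffice. Hardness results for autoregression usually fix the order [4] or draw it at random [5], which leaves open that a well-chosen order would do.

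In this work we prove superpolynomial separations in network size, assuming one-way functions secure against polynomial-size circuits. The table gives losses in bits per binary coordinate. Each row uses its own distribution, on which FHDM is within $1/d$ nats of the entropy.

| Competing polynomial-size model | FHDM, at most | Competitor, at least |
|---|---|---|
| Any adaptive order, over bits | a constant $R>0$ | $(2\ln2-\varepsilon)R$ |
| Any adaptive order, over tokens of $O_\varepsilon(1)$ bits | $\varepsilon$ | $1-\varepsilon$ |
| Gaussian or uniform diffusion, shared schedule | $\varepsilon$ | $1-\varepsilon$ |

In each construction a sample contains a short key and a long pseudorandom payload. The favored process recovers the key before the structure of the payload becomes statistically visible, so it never faces a hard inference problem. The competitor must predict the payload without the key. To defeat every decoding order, we hide the key at random locations that are cheaper to find by weak observations of all bits than by exact observations of some.

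## 2 Main Framework

### 2.1 Noising Processes and Their Losses

The data is $X\sim\Pi$ on $\{\pm1\}^d$, with entropy $H(\Pi)$. Logarithms are natural from now on.

A *channel* is a symmetric probability law $q$ on $[-1,1]$. On input $x\in\{\pm1\}$ it returns $\theta$ with law $(1+x\theta)q(d\theta)$. Equivalently, $\theta=x\xi$ with noise $\xi$ independent of $x$. Every symmetric binary-input channel takes this form when its output is replaced by the posterior mean under the uniform prior. Put
$$\psi(z)=\tfrac12\big[(1+z)\ln(1+z)+(1-z)\ln(1-z)\big]=\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)},$$
$$F_q(u)=\mathbb E_q\psi(u\theta),\qquad C(q)=F_q(1),\qquad v(q)=\mathbb E_q\theta^2 .$$
Here $F_q(u)$ is the KL divergence of $(1+u\theta)q$ from $q$, and $C(q)$ is the capacity. For a single bit and a Markov chain $U\to X\to\theta$,
$$I(U;\theta)=\mathbb E\,F_q(\mathbb E[X\mid U])-F_q(\mathbb EX).\tag{1}$$

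A *noising process* is a sign-symmetric, right-continuous martingale $(\theta_t)_{t\ge0}$ in $[-1,1]$. It starts at $0$, converges to $\pm1$, and has weakly continuous marginals $q_t$. Given $X$, we run independent copies conditioned to end at $X_1,\dots,X_d$. The path up to time $t$ has likelihood $\prod_i(1+X_i\theta_{t,i})$, so given $\theta_t$ the earlier path is independent of the data. The *denoiser* is $m(\theta_t)=\mathbb E[X\mid\theta_t]$.

**Example 1 (Boolean Hitting).** Let $\theta_t$ be Brownian motion absorbed at $\pm1$. This is the process of [1], rescaled from $[0,1]$. A drift $\hat b$ has loss
$$\mathcal L_{\rm hit}=\frac12\sum_i\mathbb E\int_0^\infty \mathbf 1_{|\theta_{t,i}|<1}\Big(\frac{X_i-\theta_{t,i}}{1-\theta_{t,i}^2}-\hat b_{t,i}\Big)^2dt .$$

**Example 2 (Gaussian Diffusion).** Let $\theta_t=\tanh(tX+W_t)$, where $t$ is the signal-to-noise ratio. A network $\hat m_t$ has the loss [6]
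$$\mathcal L_{\rm G}=\frac12\int_0^\infty\mathbb E\|X-\hat m_t(\theta_t)\|^2dt .$$

**Example 3 (Uniform Diffusion).** Index time by $\rho\in(0,1)$, and let $\theta_i=\pm\rho X_i$ with probability $(1\pm\rho)/2$. Put $r(x,\theta)=(1+\theta^2-2x\theta)/(1-\theta^2)$. With $r_i=r(X_i,\theta_i)$ and $\hat r_i=r(\hat m_{\rho,i}(\theta),\theta_i)$, the loss [7, 8] is
$$\mathcal L_{\rm U}=\sum_i\int_0^1\mathbb E\Big[r_i\ln\frac{r_i}{\hat r_i}-r_i+\hat r_i\Big]\frac{d\rho}{2\rho}.$$

Each loss is the usual negative evidence lower bound. It equals $H(\Pi)$ plus the KL divergence between the true and modeled path laws. In Examples 2 and 3, a schedule shared by all coordinates only changes the variable of integration. Clipping $\hat m$ to $[-1,1]^d$ only lowers these two losses, so we assume it is done.

**Example 4 (Sequential Models).** Split $X$ into tokens of $\ell$ bits. A *sequential model* repeatedly selects an unread token and predicts its value. Both choices may depend on all values read so far and on private coins, but not on unread values. Its loss $\mathcal L_{\rm seq}$ is the expected total log-loss.

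This class includes autoregression in any order, confidence-based orders, and parallel decoding. It also includes the masked diffusion bound [9], with the unmasking times as coins.

### 2.2 Computational Conventions

Networks are Boolean circuits that read real inputs to polynomially many bits. We consider families $\Pi=\Pi_n$ with $d=d(n)$, where $n$ runs through the powers of two. Bounds hold for all large $n$. A family is *samplable* if polynomial-size circuits sample it.

**Assumption 1.** There exist one-way functions secure against polynomial-size circuits.

By [10], this gives a pseudorandom generator $G$ with an $n$-bit seed and any polynomial output length. No polynomial-size circuit distinguishes its output from uniform with non-negligible advantage. Some complexity assumption is needed, because the conditionals of a samplable law can be computed with a $\#\mathsf P$ oracle.

A family is *tractable* for a noising process if there are circuits $\hat m_t$, of size bounded by one polynomial, such that
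$$\mathbb E\big(\hat m_{t,i}(\theta_t)-m_i(\theta_t)\big)^2\le d^{-20}\qquad\text{for all }t\text{ and }i .$$

**Proposition 1.** If $\Pi$ is tractable for the process in Example 1, 2 or 3, then a polynomial-size model of that type has loss at most $H(\Pi)+1/d$. Its output law $\hat P$ therefore satisfies $\mathrm{KL}(\Pi\|\hat P)\le1/d$. For Boolean hitting, polynomially many network calls suffice.

### 2.3 Diffusion versus Every Decoding Order

**Theorem 1.** Under Assumption 1, fix a noising process and $\varepsilon>0$.

**(a)** For each $t_0$ with $q_{t_0}\ne\delta_0$, there is a samplable, tractable family such that every polynomial-size sequential model over bits satisfies
$$H(\Pi)\le\big(C(q_{t_0})+\varepsilon\big)d,\qquad \mathcal L_{\rm seq}\ge\big(v(q_{t_0})\ln2-\varepsilon\big)d .$$

**(b)** There are a constant $\ell$ and a samplable, tractable family such that every polynomial-size sequential model over $\ell$-bit tokens satisfies
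$$H(\Pi)\le\varepsilon d,\qquad \mathcal L_{\rm seq}\ge(\ln2-\varepsilon)d .$$

In either part, suppose the bound on $\mathcal L_{\rm seq}$ exceeds the bound on $H(\Pi)$. Then the output law of every such model without private coins has total variation distance $1-o(1)$ from $\Pi$.

We have $\psi(z)<z^2\ln2$ for $0<|z|<1$. Part (a) therefore gives a linear gap unless every $q_t$ is supported on $\{0,\pm1\}$, that is, unless the process is masking.

In Examples 1–3, $\mathbb E\theta^4/\mathbb E\theta^2\to0$ at the start of the process, so $C(q_t)/v(q_t)\to1/2$. With Proposition 1 this gives the following.

**Corollary 1.** Under Assumption 1, fix $\varepsilon>0$ and one of Examples 1–3. There are $R>0$ and a samplable family on which a polynomial-size model of that type has loss at most $H(\Pi)+1/d\le Rd$. On the same family, every polynomial-size sequential model over bits has loss at least $(2\ln2-\varepsilon)Rd$.

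### 2.4 First Hitting versus Fixed Time

A *score* is a bounded measurable function $\varphi(x,\theta,y)$ that is uniformly Lipschitz in $y\in[-1,1]$. Let $\varphi^*(q)$ be the least expected score of a prediction $y(\theta)$ for one uniform bit observed through $q$. Call a family *opaque at $q$* if, for every score and every polynomial-size network $f$,
$$\frac1d\sum_i\mathbb E\,\varphi\big(X_i,\theta_i,f_i(\theta)\big)\ge\varphi^*(q)-o(1).$$
An efficient network then does no better than it would on uniformly random data.

**Theorem 2.** Under Assumption 1, fix a noising process, a time $t_0$, and a channel $q$ such that $F_q-F_{q_{t_0}}$ is not convex on $[-1,1]$. For every $\varepsilon>0$ there is a samplable, tractable family with $H(\Pi)\le(C(q_{t_0})+\varepsilon)d$ that is opaque at $q$. It is also opaque at every channel obtained by post-processing $q$.

Absorption puts atoms of $q_t$ at $\pm1$ for every $t>0$. This makes $F_{q_t}''$ unbounded, whereas $F_q''$ is bounded for Gaussian and bit-flip noise.

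**Corollary 2.** Under Assumption 1, for every $\varepsilon>0$ there is a samplable family on which a polynomial-size Boolean FHDM has
$$\mathcal L_{\rm hit}\le H(\Pi)+1/d\le\varepsilon d,$$
while all polynomial-size networks have $\mathcal L_{\rm G},\mathcal L_{\rm U}\ge(\ln2-\varepsilon)d$.

The same theorem shows that every noising process is the wrong choice for some data.

**Corollary 3.** Under Assumption 1, fix a noising process. Let $q$ be a channel that is neither noiseless nor one of the $q_t$. There are $c>0$ and a samplable, tractable family such that, for observations through $q$, every polynomial-size network has $\mathbb E\|f(\theta)-m(\theta)\|^2\ge cd$.

Tractability for one process thus implies tractability for another, for all samplable data, exactly when the second visits no noisy channel that the first misses.

### 2.5 Keyed Distributions

Both theorems use one template. Fix a subgroup $\Sigma\subseteq\{\pm1\}^\ell$ under coordinatewise multiplication, a rate $R$, and a large constant $A$. A sample has $B=n^4$ blocks of $b=\lceil A\ln n\rceil$ tokens, so $d=\ell bB$. Each block has only polynomially many possible values.

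Let $N$ be a power of two within a factor $2$ of $e^{R\ell b}$. Fix a table $\Gamma=(\Gamma_{j,a})_{j\le B,\,a\le N}$ with entries in $\Sigma^b$, and parse the output of $G$ as a table of the same shape. A sample is drawn as follows.

1. Draw independent labels $M_j\in\mathcal M\cup\{\bot\}$, where $|\mathcal M|\le2n$. They determine an efficiently computable key $s(M)\in\{0,1\}^n$.
2. If $M_j\ne\bot$, block $j$ is a *carrier*, drawn from a fixed law $D_{M_j}$ on $\Sigma^b$.
3. If $M_j=\bot$, block $j$ is *payload*, equal to $\Gamma_{j,a}\cdot G(s(M))_{j,a}$ for a fresh uniform $a\le N$.

In both applications $H(M)=o(d)$ and the expected number of carriers is $o(B)$. Hence
$$H(\Pi)\le(R+o(1))d.\tag{2}$$

The *ideal law* replaces each payload block by a uniform element of $\Sigma^b$. Its blocks are independent.

**Proposition 2.** Suppose $R>C(q_{t_0})$. Suppose also that, under the ideal law, each label can be recovered from its own block at time $t_0$ with error at most $e^{-cb}$, where $c>0$ does not depend on $A$. Then the family is tractable for large $A$ and a suitable $\Gamma$.

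Before $t_0$, the network uses the ideal denoiser. From $t_0$ on, it decodes the labels, computes the key, and applies Bayes' rule in each block. All proofs are in the appendix.

## 3 Related Work

**Theory of First Hitting and Discrete Diffusion.** Bienewald and Trottner [11] prove nearly minimax statistical rates for spherical FHDM. Xun and Price [12] give query lower bounds for Gaussian diffusion. The closest comparison of diffusion families is by Chen and Wang [3], who separate masked from Gaussian and uniform diffusion in the number of calls to an approximate score oracle. Our lower bounds apply to every polynomial-size network and do not limit the number of steps.

**Computational Barriers for Generative Models.** Lin et al. [4] separate left-to-right autoregression from energy-based and latent-variable models. Kim et al. [5] exhibit hard subproblems in random-order masking and advocate adaptive orders. Ghio et al. [13] compare the hard phases of diffusion and autoregressive sampling using statistical physics. Montanari and Vu [14] study distributions that are easy to sample but appear hard to denoise. The gap between entropy and efficient prediction in a fixed order is known in cryptography as next-bit pseudoentropy [15]. Theorem 1 obtains such a gap in all adaptive orders at once, on data that a diffusion fits almost exactly.

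**Wiretap Coding.** Our carriers are wiretap codes in the sense of Wyner [16] and Csiszár and Körner [17]. An eavesdropper who chooses which symbols to read is due to Ozarow and Wyner [18], and Lemma 3 adapts the strong covering argument of Goldfeld, Cuff and Permuter [19]. Lemmas 1 and 2 are the standard soft covering and random coding bounds. The convexity test is van Dijk's criterion for the less noisy order [20], and symmetric channels of equal capacity were compared in [21]. Our contribution is to combine these tools so that the posterior is computable at every noise level while no decoding order finds the key in time.

## 4 Conclusion

Under one-way functions, Boolean FHDM fits distributions that no efficient sequential model fits, and others on which efficient Gaussian and uniform diffusions have almost trivial loss. By Corollary 3, there are also distributions on which its own denoiser is the hard one.

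The distributions are artificial, and the theorems do not explain any particular benchmark. They do not cover learned encoders that inspect the whole sample before choosing an order. Corollary 2 does not cover coordinate-dependent schedules. We do not know whether the factor $2\ln2$ in Corollary 1 can be increased.

## A Appendix

Constants $c>0$ may change from line to line. They do not depend on $n$, or on $A$ once $A$ is large. Thus $e^{-cb}\le n^{-cA}$ can be made smaller than any fixed inverse power of $d$. We round codebook sizes to powers of two and use dyadic biases, so all families are exactly samplable.

### A.1 Two Random Coding Bounds

**Lemma 1.** Let $L(\cdot,x)$ be probability densities with respect to a probability measure $\nu$. Let $x,x_1,\dots,x_N$ be i.i.d., and given $x$ let $Y\sim L(\cdot,x)\nu$. For every $K>0$,
$$\mathbb E\,\mathrm{TV}\Big(\frac1N\sum_aL(\cdot,x_a),\ \mathbb E_xL(\cdot,x)\Big)\le\Pr\big(L(Y,x)>K\big)+\frac12\sqrt{K/N}.$$

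*Proof.* Let $L'=L\mathbf 1_{L\le K}$. Then $\mathbb E\int L'^2d\nu\le K$, so the empirical mean of $L'$ has expected $L^1(\nu)$ error at most $\sqrt{K/N}$. The empirical and true means of $L-L'$ each have expected mass $\Pr(L(Y,x)>K)$. ∎

**Lemma 2.** Let $U$ be a uniform bit, let $Y$ be an observation of it, and let $R'<I(U;Y)$. Draw at most $e^{R'b}$ independent uniform words of length $b$. There is a decoder that identifies a transmitted word, and returns $\bot$ on an independent input from $P_Y^{\otimes b}$. In each case its expected error is at most $e^{-cb}$.

*Proof.* Let $\imath=\ln(dP_{Y|U}/dP_Y)$, and choose $R'<R''<I(U;Y)$. Return the unique word whose summed $\imath$ exceeds $R''b$, or $\bot$ if there is no unique such word.

Since $\imath\le\ln2$ and $\mathbb Ee^{-\imath}\le1$, Chernoff's bound shows that the transmitted word fails the test with probability at most $e^{-cb}$. By Markov's inequality, a word independent of the observation passes with probability at most $e^{-R''b}$. Take a union bound. ∎

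### A.2 Proof of Proposition 1

**Hitting.** The optimal drift is $(m_i-\theta_i)/(1-\theta_i^2)$. The excess loss is half the expected integrated squared drift error over unabsorbed coordinates.

Put $\gamma=d^{-3}$. Use the drift $(\hat m_i-\theta_i)/(1-\theta_i^2)$ when $t\le d$ and $|\theta_i|\le1-\gamma$, and zero otherwise. We may refresh $\hat m$ only at multiples of $\Delta=d^{-10}$. Indeed, $m_i(\theta_t)$ is a martingale bounded by $1$, so freezing it adds at most $\Delta$ to the integrated squared error. The region where the network is used therefore contributes at most
$$\tfrac12\gamma^{-2}d\,(d\cdot d^{-20}+\Delta)=O(d^{-3}).$$

Elsewhere, Jensen's inequality bounds the energy of the optimal drift by that of the bridge drift. Given $X_i=1$, the bridge drift is $1/(1+z)$ and the occupation density is $(1+z)(1-|z|)$. The boundary layer costs at most
$$\frac12\int_{1-\gamma<|z|<1}\frac{1-|z|}{1+z}\,dz\le\gamma$$
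per coordinate. Times after $d$ cost at most $\ln2-C(q_d)\le\Pr(|\theta_{d,i}|<1)$ per coordinate, which is exponentially small. The total excess is $O(d^{-2})$.

**Gaussian.** Use $\hat m_t$ for $t\le d$, at an excess cost of at most $d^{-18}$. Afterwards use $\operatorname{sign}\theta_{t,i}$, whose squared error has mean at most $4e^{-t/2}$.

**Uniform.** The optimal ratio is $\bar r_i=r(m_i,\theta_i)$. For $\rho\le1-\gamma$, the excess integrand is at most
$$\frac{(\bar r_i-\hat r_i)^2}{2\rho\,\hat r_i}\le4\gamma^{-3}(m_i-\hat m_i)^2 .$$
For larger $\rho$ use $\hat r_i=1$. The full integrand is then $\operatorname{artanh}\rho$, which costs $O(d\gamma\ln(1/\gamma))$ in total. ∎

### A.3 Proof of Proposition 2

Draw $\Gamma$ uniformly. For each $M$, the payload codewords are then independent and uniform on $\Sigma^b$. In particular, averaged over $\Gamma$, the pair $(M,X)$ has the ideal law.

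**Before $t_0$.** Let $\zeta_i$ be the total variation distance between the real and ideal laws of $(X_i,\theta_{t_0})$. Given $M$, both laws are products over blocks, and they agree on carriers.

Apply Lemma 1 to a payload block, with $L(\theta,x)=\prod_k(1+x_k\theta_k)$. For the block containing $i$, the observation includes $x_i$. Taking a uniform reference law for that bit multiplies $L$ by at most $2$.

For every $x$, the variable $\ln L(\theta,x)$ is a sum of $\ell b$ i.i.d. terms that are bounded above and have mean $C(q_{t_0})$. Take $K=e^{R'\ell b}$ with $C(q_{t_0})<R'<R$. Chernoff's bound gives
$$\mathbb E_\Gamma\zeta_i\le Be^{-cb}.$$

For $t<t_0$, the observation $\theta_t$ is obtained from $\theta_{t_0}$ by a kernel that does not depend on the data. So $\zeta_i$ also bounds the distance at time $t$. The real and ideal squared risks of any $[-1,1]$-valued estimator then differ by at most $4\zeta_i$. Excess risk equals mean squared distance to $m_i$, so the ideal denoiser $m^\circ$ satisfies
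$$\mathbb E(m_i^\circ-m_i)^2\le8\zeta_i .$$

**From $t_0$ on.** Let $\pi_t$ be the ideal posterior probability of the true label vector $M$. Under the ideal law, $\mathbb E(1-\pi_{t_0})$ is at most twice the optimal decoding error, hence at most $2Be^{-cb}$. Given $M$, the odds $(1-\pi_t)/\pi_t$ form a nonnegative supermartingale. The maximal inequality gives
$$\Pr\big(\exists t\ge t_0:\pi_t\le\tfrac23\big)\le\mathbb E\min\Big\{1,\frac{2(1-\pi_{t_0})}{\pi_{t_0}}\Big\}\le3\,\mathbb E(1-\pi_{t_0})\le6Be^{-cb}.$$
Let $\zeta$ be the probability of this event under the real law with table $\Gamma$. Then $\mathbb E_\Gamma\zeta\le6Be^{-cb}$.

The network computes the ideal posterior mode $\hat M$ and returns the real conditional mean of $X$ given $\theta_t$ and $M=\hat M$. Its risk exceeds that of $\mathbb E[X_i\mid M,\theta_t]$ by at most $4\zeta$. The latter risk is at most that of $m_i$. Hence $\mathbb E(\hat m_i-m_i)^2\le4\zeta$ for all $t\ge t_0$.

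**Choice of table and circuit size.** Fix $\Gamma$ with $\zeta+\sum_i\zeta_i\le(d+6)Be^{-cb}$. For large $A$, both errors are below $d^{-21}$.

The ideal law factorizes over blocks, and so does the real law given $M$. All the posteriors above therefore need only one evaluation of $G$ and sums over polynomially many block values.

These posteriors are ratios of multi-affine polynomials in $\theta$ that are bounded by $2^d$. Each denominator is a likelihood, and the real law is at most $2^d$ times the ideal law. Apart from decoding errors, each denominator thus exceeds $2^{-3d}$ except with probability $2^{-2d}$. Polynomial precision suffices. ∎

### A.4 Proof of Theorem 1

Let $\Sigma$ consist of the strings in $\{\pm1\}^\ell$ whose first $k$ bits agree. Fix a dyadic $\kappa\in(0,1]$. For a uniform sign $U$, draw a token from
$$P(x\mid U)=(1+\kappa Ux_1)/|\Sigma| .$$
This token is marginally uniform on $\Sigma$. Let $I_*$ be the information about $U$ in its observation at time $t_0$. Fix
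$$0<p<p'<I_*/\psi(\kappa),\qquad R>C(q_{t_0}).$$
The label set is $\mathcal M=[n]\times\{0,1\}$.

**Lemma 3.** There are laws $D_\mu$ on $\Sigma^b$, for $\mu\in\mathcal M$, with the following properties, where $\eta=e^{-cb}$.

1. For every $\mu$, every $S\subseteq[b]$ with $|S|\le p'b$, and every $x_S\in\Sigma^S$,
$$D_\mu(x_S)\ge(1-\eta)|\Sigma|^{-|S|}.\tag{3}$$
2. The observation at time $t_0$ identifies, with error at most $\eta$, which of the $D_\mu$ or the uniform law produced a block.

*Proof.* Choose $p'\psi(\kappa)<R_0<R_1<I_*$. For each $\mu$, draw $N_1=e^{R_1b}$ uniform words $u\in\{\pm1\}^b$. Let $D_\mu$ be the uniform mixture of the corresponding product laws $\prod_iP(\cdot\mid u_i)$.

For fixed $\mu,S,x_S$, the quantity $|\Sigma|^{|S|}D_\mu(x_S)$ is an average of $N_1$ independent copies of
$$L=\prod_{i\in S}(1+\kappa u_ix_{i,1}).$$
We have $\mathbb EL=1$. Under the law reweighted by $L$, the variable $\ln L$ is a sum of $|S|$ bounded i.i.d. terms of mean $\psi(\kappa)$. By Hoeffding's inequality, $L'=L\mathbf 1\{L\le e^{R_0b}\}$ satisfies $\mathbb EL'\ge1-e^{-cb}$. Also $\mathbb EL'^2\le e^{R_0b}$.

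The lower-tail inequality for nonnegative variables bounds the probability that the average of $L'$ falls $\delta$ below its mean by $\exp(-N_1\delta^2/(2e^{R_0b}))$. For $\delta=e^{-(R_1-R_0)b/3}$ this is doubly exponentially small. A union bound over at most $2n(|\Sigma|+1)^b$ choices proves (3) with probability $1-o(1)$.

Since $n\le e^{b/A}$, Lemma 2 applies to all $2nN_1$ words when $A$ is large. The sum of the $2n+1$ decoding errors has expectation at most $e^{-cb}$. Markov's inequality gives a choice of words with both properties. ∎

**Construction.** Make each block a carrier independently with probability $1/n$, and give each carrier a uniform label $(i,\beta)\in\mathcal M$. Key bit $s_i$ is the XOR of the bits $\beta$ over all carriers with index $i$. Proposition 2 gives tractability, and (2) bounds the entropy.

Fix a polynomial-size sequential model without coins, and run it for $h=\lfloor pbB\rfloor$ steps. Its transcript $\tau$ specifies values $\tau_j$ on a set $S_j$ in each block $j$. Call a block *open* if $|S_j|>p'b$. Let $O$ be the set of open blocks and $J$ the set of carriers. Then $|O|\le(p/p')B$.

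Fix $\gamma>0$. Let $\mathcal E$ be the event that both of the following hold:

- at least $n^2$ carriers are not open;
- the log-loss over these $h$ steps is at least $h\ln|\Sigma|-\gamma d$.

We show that $\mathcal E$ has probability $1-o(1)$ by comparing three experiments. In $P_0$ the payload uses $G(s(M))$, as in $\Pi$. In $P_1$ it uses $G(s')$ for an independent uniform key $s'$. In $P_2$ it uses a uniform string, which gives the ideal law.

**Step 1: carriers that are not open look uniform.** Define
$$\Lambda=\prod_{j\in J\setminus O}\frac{(1-\eta)|\Sigma|^{-|S_j|}}{D_{M_j}(\tau_j)} .$$
By (3), $0\le\Lambda\le1$. We claim that under $P_1$ and $P_2$,
$$\mathbb E(1-\Lambda)\le B\eta=o(1).\tag{4}$$

For a carrier $j$, let $\Lambda_j$ be the same ratio evaluated on its first $\min(|S_j|,\lfloor p'b\rfloor)$ reads. Condition on the labels and on all other blocks. Block $j$ still has law $D_{M_j}$, and these reads form a decision tree on it. Summing over the leaves gives
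$$\mathbb E\Lambda_j=(1-\eta)\sum_{\text{leaves}}|\Sigma|^{-\text{depth}}=1-\eta .$$
Since $\Lambda_j\le1$ and $1-\Lambda\le\sum_{j\in J}(1-\Lambda_j)$, (4) follows.

**Step 2: $P_2(\mathcal E)=1-o(1)$.** A transcript occurs exactly when $X$ agrees with it, and it determines $O$. Independence of the blocks gives
$$\mathbb E_2\big[\Lambda;\ \tau,\ |J\setminus O|=a\big]=w(\tau)\,(1-\eta)^a\,\Pr\big(\mathrm{Bin}(B-|O|,1/n)=a\big),$$
where $w(\tau)\ge0$ does not depend on $a$. Summing over $a$ and $\tau$, and using $(1-\eta)^B\ge1/2$, gives $\sum_\tau w(\tau)\le2$. The binomial has mean at least $(1-p/p')n^3$. With (4), this shows $P_2(|J\setminus O|<n^2)=o(1)$.

Let $\hat P(\tau)$ be the product of the model's $h$ predicted probabilities. For uniform data on $\Sigma^{bB}$, the variable $|\Sigma|^h\hat P(\tau)$ has mean at most $1$. It therefore exceeds $e^{\gamma d}$ with probability at most $e^{-\gamma d}$.

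Under $P_2$, the data given $J$ has density at most $|\Sigma|^{b|J|}$ relative to uniform. With probability $1-o(1)$ we have $|J|\le2n^3$, and then this density is $e^{o(d)}$. The log-loss condition also holds with probability $1-o(1)$.

**Step 3: $P_1(\mathcal E)=1-o(1)$.** Given a candidate generator output, a polynomial-size circuit can draw the labels, assemble $X$, run the model, and test $\mathcal E$. Pseudorandomness gives $|P_1(\mathcal E)-P_2(\mathcal E)|=o(1)$.

**Step 4: restoring the key.** Fix $(J,\tau)$ with $|J\setminus O|\ge n^2$. Let $W(s)$ be the probability that the payload blocks agree with $\tau$ when the key is $s$. Then
$$P_0(J,\tau)=\Pr(J)\ \mathbb E_{M\mid J}\Big[W(s(M))\prod_{j\in J}D_{M_j}(\tau_j)\Big].$$

For $j\in J\setminus O$, replace $D_{M_j}(\tau_j)$ by its lower bound (3). The labels of these blocks now appear only through $s(M)$. Their indices cover $[n]$ with probability at least $1-ne^{-n}$. When they do, their independent bits make $s(M)$ uniform, whatever the other labels are. Consequently
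$$P_0(J,\tau)\ge(1-ne^{-n})\Pr(J)\ \mathbb E_{s'}W(s')\prod_{j\in J\cap O}\mathbb E_\mu D_\mu(\tau_j)\prod_{j\in J\setminus O}\frac{1-\eta}{|\Sigma|^{|S_j|}} .$$

The right side equals $(1-ne^{-n})\,\mathbb E_1[\Lambda;\,J,\tau]$. Summing over $\mathcal E$ and using (4) gives $P_0(\mathcal E)=1-o(1)$.

**Step 5: conclusion.** Later steps have nonnegative log-loss. Since $\gamma$ was arbitrary,
$$\mathcal L_{\rm seq}\ge\Big(\frac{p\ln|\Sigma|}{\ell}-o(1)\Big)d.\tag{5}$$
The bound is uniform over circuits of any given polynomial size, since it applies to the best such circuit for each $n$. Conditioning on coins therefore extends it to randomized models.

For (a), take $k=\ell=1$. By (1), $I_*/\psi(\kappa)=F_{q_{t_0}}(\kappa)/\psi(\kappa)$, which tends to $v(q_{t_0})$ as $\kappa\to0$. Choose $\kappa$ small, $p$ close to this ratio, and $R$ close to $C(q_{t_0})$.

For (b), use continuity to choose $t_0$ with $0<C(q_{t_0})<\varepsilon/2$. Take $R=\varepsilon/2$ and $\kappa=1$. The token now contains $k$ copies of $U$, so $I_*/\psi(1)\to1$ as $k\to\infty$. Choose $k$ large and then $\ell$ large. Since $\ln|\Sigma|=(\ell-k+1)\ln2$, (5) gives the claim.

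Finally, count the samples with $|J|\le2n^3$ by listing $J$, the carrier values, the key and the payload indices. There are at most
$$2^B\,|\Sigma|^{2bn^3}\,2^n\,N^B=e^{(R+o(1))d}$$
of them. A model without coins outputs each $x$ with probability $e^{-\text{log-loss}(x)}$. By Step 4, the samples in this set with log-loss at least $h\ln|\Sigma|-\gamma d$ have $\Pi$-probability $1-o(1)$. When $p\ln|\Sigma|/\ell>R+\gamma$, their total model probability is exponentially small. This proves the total variation claim. ∎

### A.5 Proof of Theorem 2

The function $F_q-F_{q_{t_0}}$ is continuous and not convex. It therefore strictly violates midpoint convexity at two dyadic points $u_0,u_1$. Let $U$ be uniform on $\{0,1\}$, and let a bit have conditional mean $u_U$. By (1), the information about $U$ through $q$ is strictly less than through $q_{t_0}$. Choose $R_1$ strictly between the two.

Take $\ell=1$, $\Sigma=\{\pm1\}$ and $\mathcal M=\{0,1\}$. For each $\mu$, draw $e^{R_1b}$ uniform $U$-words, and let $D_\mu$ be the mixture of the resulting product laws.

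Lemma 2 decodes $\mu$ through $q_{t_0}$ with expected error at most $e^{-cb}$. For $q$, apply Lemma 1 with $\nu$ the output law of a uniform $U$-word. The information density is at most $\ln2$ per letter and has mean below $R_1$. Chernoff's bound shows that the output law of each $D_\mu$ is within expected distance $e^{-cb}$ of $\nu$. Fix words with both properties.

Make the first $n$ blocks carriers, and let their independent uniform labels be the key. Make all other blocks payload, with $R=C(q_{t_0})+\varepsilon/2$. Proposition 2 and (2) give tractability and the entropy bound.

It remains to prove opacity. The carriers occupy $o(d)$ coordinates, so we may omit their scores. Given the key, their observations are independent of the payload and within $ne^{-cb}=o(1)$ of $\nu^{\otimes n}$. Replace these observations by an independent draw from $\nu^{\otimes n}$.

Now fix that draw, the payload indices, and the payload noise variables $\xi_i$. Each payload observation $X_i\xi_i$ has two possible values. The score can be tabulated to accuracy $1/n$ because it is Lipschitz in the prediction. The average score is therefore, up to $o(1)$, a bounded function of $G(s)$ with a polynomial-size circuit.

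Replacing $G(s)$ by a uniform string changes its mean by $o(1)$, uniformly in the fixed values. The payload bits are then independent and uniform, so their expected score is at least $\varphi^*(q)$.

Post-processing preserves the closeness of the carrier observations. The same argument thus applies to every channel obtained from $q$. ∎

### A.6 Proofs of Corollaries 2 and 3

**Corollary 2.** For the hitting process, choose $t_0>0$ with $C(q_{t_0})<\varepsilon/2$. Put $\alpha=q_{t_0}(\{\pm1\})>0$. For every symmetric channel,
$$F_q''(u)=\mathbb E_q\frac{\theta^2}{1-u^2\theta^2},\qquad |u|<1 .$$
Hence $F_{q_{t_0}}''(u)\ge\alpha/(1-u^2)$ is unbounded.

Let $q$ be the channel that supplies both a Gaussian observation at time $t_*<\infty$ and an independent bit-flip observation of correlation $\rho_*<1$. Then $F_q''\le\mathbb E_q[\theta^2/(1-\theta^2)]$. This is one quarter of the $\chi^2$ divergence between its two output laws, which is finite. So $F_q-F_{q_{t_0}}$ is not convex.

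Theorem 2 and Proposition 1 give a family with the required hitting loss. It is opaque at every Gaussian time $t\le t_*$ and every correlation $\rho\le\rho_*$.

At each such level, the loss integrand is a nonnegative score. By Fatou's lemma, $\liminf\mathcal L_{\rm G}/d$ and $\liminf\mathcal L_{\rm U}/d$ are at least the optimal losses of one uniform bit, integrated up to $t_*$ and $\rho_*$ respectively. Both complete integrals equal $\ln2$, the entropy of that bit. Choose $t_*$ and $\rho_*$ so that both partial integrals exceed $\ln2-\varepsilon/2$. ∎

**Corollary 3.** We have $0<C(q)<\ln2$. By continuity, there is a first time $t_1$ with $C(q_{t_1})=C(q)$.

The function $F_q-F_{q_{t_1}}$ vanishes at $-1$, $0$ and $1$. If it were convex, it would vanish identically. Its power series would then show that the symmetric laws $q$ and $q_{t_1}$ have the same moments, so $q=q_{t_1}$. This is excluded.

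Failure of convexity persists for $t_0$ slightly below $t_1$. Theorem 2 therefore gives a tractable family that is opaque at $q$ and has $H(\Pi)\le(1-c)C(q)d$.

For observations through $q$, put $a_i=\mathbb E[X_i\mid\theta_{-i}]$. The chain rule, (1), Jensen's inequality and the bound $F_q(a)\le a^2C(q)$ give
$$H(\Pi)\ge I(X;\theta)=\sum_i\Big(C(q)-\mathbb EF_q\big(\mathbb E[X_i\mid\theta_{<i}]\big)\Big)\ge C(q)\sum_i\big(1-\mathbb Ea_i^2\big).$$
Thus $\sum_i\mathbb Ea_i^2\ge cd$.

Bayes' rule gives $m_i-\theta_i=a_i(1-\theta_i^2)/(1+a_i\theta_i)$. Since $q$ is not noiseless,
$$\mathbb E\|m-\theta\|^2\ge\tfrac12\,\mathbb E_q(1-\theta^2)^2\sum_i\mathbb Ea_i^2\ge c'd$$
for some $c'>0$.

The estimator $\theta$ has squared risk $(1-v(q))d$ on all data. The optimal risk is therefore at most $(1-v(q)-c')d$. By opacity, every polynomial-size network has risk at least $(1-v(q)-o(1))d$. The difference between its risk and the optimal risk is $\mathbb E\|f-m\|^2$. ∎
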